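# Quantized Policies of Size Independent of the Number of Agents in Tree-Structured Teams with Few Informed Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized policies are known to be asymptotically optimal in many team problems, but the number of levels supplied by existing arguments depends on the number of agents. We study teams whose agents communicate over noisy channels along a tree, and whose cost is a sum of terms that each involve the state and one action. Suppose first that only the root observes the state, that the edges point away from the root, and that the state enters the cost through $k$ bounded features with total weight one. We show that $\exp(\exp(Ck/\varepsilon^2))$ levels per agent suffice for $\varepsilon$-optimality, regardless of the number of agents, the channels, the alphabets and the action costs. For arbitrarily oriented trees with a finite state space and bounded total cost, a size-independent bound exists if and only if boundedly many agents upstream of any one agent observe the state. When this number and the number of states are fixed, we obtain a polynomial-time approximation scheme for finite alphabets. We also obtain finite models for the Gaussian relay channel whose size is independent of the number of relays.

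## I. Introduction

Team decision theory, developed by Marschak [1], Radner [2] and Witsenhausen [3], studies agents who share a cost but not their information. Under nonclassical information structures optimal policies are rarely known, and even finite problems can be NP-hard [4]. Saldi, Yüksel and Linder [5] proved that a large class of teams can be approximated by finite models, obtained by quantizing observations and actions. Their examples include the Gaussian relay channel, where linear policies can be suboptimal [6]. Later developments appear in [7], [8].

These results concern one fixed team. In a dynamic problem every stage is an agent, so the number of agents $N$ plays the role of the horizon. We ask when the number of quantization levels can be chosen independently of $N$. The difficulty is that a signal which is quantized again at every stage can lose a little each time. Treating the agents one at a time requires accuracy $\varepsilon/N$ for each of them, and gives a number of levels polynomial in $N$.

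For a single channel, quantization bounds that do not depend on the output alphabet are known [9]. The closest results on long chains concern particular channels. Niesen, Fragouli and Tuninetti [10] showed that zero-error codes are optimal relays in an infinite cascade of one fixed discrete channel. Polyanskiy and Wu [11] found the order at which correlation decays along a Gaussian chain with fixed power. Neither result is uniform over channels. In particular, neither covers chains in which $N$ small disturbances add up to an effect of order one.

There are negative results when many agents observe the state. A bounded memory cannot distinguish two coins whose biases differ by order $N^{-1/2}$ from $N$ tosses [12]. Quantizing a weak observation can lose a logarithmic factor of its information [13], [14].

**Contributions of the paper.** All results concern costs that are sums of terms involving the state and one action.

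(i) On a tree directed away from its root, where only the root observes the state, the number of levels needed for $\varepsilon$-optimality depends only on $\varepsilon$ and on the dimension and total weight of the state-dependent cost (Theorem 1). No continuity, compactness or static reduction is assumed. To our knowledge this is new even for a chain of finite channels with a binary state.

(ii) For a finite state space and bounded total cost, we determine exactly which classes of tree networks admit such a bound (Theorem 2).

(iii) For the Gaussian relay channel we obtain one bound for all lengths, weights and noise variances (Theorem 3).

(iv) For finite teams on tree networks with bounded total cost, we give a polynomial-time approximation scheme when the number of states and the number of informed ancestors of each agent are bounded (Theorem 4).

Unlike those in [5], our quantizers are adapted to the problem and need not be uniform. Our bound is doubly exponential in $1/\varepsilon^2$, and we do not claim that this dependence is optimal.

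The proof borrows three familiar devices: concave value functions on beliefs [15], an entropy penalty on quantizers [16], and the choice of a scale by the pigeonhole principle, as in regularity lemmas. The new step is a relay construction in which a quantization loss is charged only when a channel makes a large error.

Section II describes the model. Section III treats relay trees, and Section IV treats general tree networks. The Gaussian relay channel is considered in Section V and computation in Section VI. Section VII lists what remains open.

## II. Sequential Teams on Networks

A *network* $G$ is a directed acyclic graph on $N$ agents, some of whom are designated as *informed*. We write $\mathrm{pa}(v)$ for the set of parents of Agent $v$. Every agent counts as its own ancestor and descendant. All spaces are Borel and all maps are measurable.

A state $x\in\mathsf X$ is drawn first, and the agents then act in an order compatible with $G$. Given everything generated earlier, Agent $v$ observes
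$$y^v\sim W_v(\,\cdot\mid x,u^{\mathrm{pa}(v)}),\qquad y^v\in\mathsf Y^v,$$
and takes the action $u^v=\gamma^v(y^v)\in\mathsf U^v$. The kernel $W_v$ does not depend on $x$ unless $v$ is informed. The cost of a policy $\underline\gamma=(\gamma^v)$ is
$$J(\underline\gamma)=E\sum_v c_v(x,u^v),$$
and $J^*$ denotes its infimum.

**Definition 1.** A policy is an *$n$-level policy* if every $\gamma^v$ takes at most $n$ values. The infimum of $J$ over such policies is $J_n^*$.

Thus an $n$-level policy belongs to a finite model with $n$ observation cells and $n$ actions per agent.

**Definition 2.** $G$ is a *tree network* if its underlying undirected graph has no cycle. It is a *relay tree* if it is a rooted tree, directed away from the root, and only the root is informed. We write $m(G)$ for the largest number of informed ancestors of one agent.

### A. Auxiliary Results

Logarithms are natural, and $H$ denotes entropy. Let $K,K'$ be finite-valued random variables, and let $\tilde K$ be a conditionally independent copy of $K$ given $K'$. Since $1-t\le\log(1/t)$,
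$$P(K\ne\tilde K)\le H(K\mid K').\tag{1}$$
If $K'$ takes at most $n$ values and $P(K'\ne K)\le\kappa$, then for every $M\ge1$,
$$H(K'\mid K)\le\kappa\log(nM)+1/M.\tag{2}$$
This follows from Fano's inequality, because the binary entropy of $t$ is at most $t\log(e/t)\le t\log M+1/M$.

A set is *$t$-separated* if its points are more than $t$ apart. A $t$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has at most $(1+2R/t)^k$ points. A maximal such subset is a $t$-net.

## III. Approximation of Teams on Relay Trees

In this section $G$ is a relay tree with root $r$, and $B$ is the closed Euclidean unit ball of $\mathbb R^k$.

**Assumption 1.** The costs have the form
$$c_v(x,u)=b_v(u)+\langle\xi(x),\zeta_v(u)\rangle,$$
where $b_v:\mathsf U^v\to[0,\infty)$, $\xi:\mathsf X\to B$, $\zeta_v:\mathsf U^v\to\mathbb R^k$, and $\sum_v\sup|\zeta_v|\le D$ for some $D>0$.

**Remark 1.** The action costs $b_v$ may be unbounded. If $\mathsf X$ has $k$ elements and $\sum_v\sup|c_v|\le1$, the assumption holds with $D=\sqrt k$: take $\xi(x)$ to be the unit vector indexed by $x$. This covers bounded terminal, average and discounted costs.

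The idea of the construction is as follows. Each action and observation receives a label in $B$, and each agent uses actions with well-separated labels. The next agent can then identify the action sent and remove the noise, unless the channel makes the label jump. We bound the quantization loss by a small price per jump, and choose the separation so that the total price is small.

### A. Reduction to a Random Path

Fix $\varepsilon\in(0,1]$ and a policy $\underline\gamma$ of finite cost, and put $\delta=\varepsilon/14$. Divide all costs by $2D$. There are then numbers $d_v>0$ with $\sum_vd_v=1$ and $|\zeta_v|\le d_v$. We will construct a quantized policy of cost at most $J(\underline\gamma)+7\delta$.

**Lemma 1.** Some policy in which every agent uses finitely many actions has cost at most $J(\underline\gamma)+\delta$.

*Proof.* Fix all strategies except $\gamma^v$. Given $u^v$, the actions of the descendants of $v$ are independent of $x$. The cost is therefore a constant plus
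$$E\bigl[\langle\xi(x),\bar\zeta(u^v)\rangle+\bar b(u^v)\bigr].$$
Here $\bar\zeta(u)\in B$ and $\bar b(u)\in[0,\infty]$ are the expected sums of $\zeta_w$ and $b_w$ over the descendants $w$ of $v$ when $u^v=u$.

Partition $B$ into finitely many Borel sets of diameter at most $\delta/(2N)$. In each nonempty preimage under $\bar\zeta$, choose an action that minimizes $\bar b$ to within $\delta/(2N)$. Replacing each action by its representative adds at most $\delta/N$ to the cost. Do this for each agent in turn. ∎

Call this policy the *reference policy*. Restrict $\mathsf U^v$ to the actions it uses, and replace $y^v$ by the action it prescribes. We may thus assume that $\mathsf Y^v=\mathsf U^v$ is finite and that the reference policy is $u^v=y^v$. Every policy of the reduced team defines a policy of the original team with the same cost. After subtracting constants, $\min b_v=0$ for every $v$. Let $J_0$ be the reference cost.

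Attach to every agent $v$ an additional child, called a *leaf*, which is not an agent. This leaf $w$ observes $y^w=u^v$. It has weight $\omega(w)=d_v$ and labels $h_w(y)=\zeta_v(y)/d_v$. The weight of an agent is the sum of the weights of its children, so $\omega(r)=1$.

Consider a random path $w_0,w_1,\dots$, independent of the state and the observations, that moves from $v$ to its child $w$ with probability $\omega(w)/\omega(v)$. Started at $r$, it visits $v$ with probability $\omega(v)$. We write $E_v$ when the path starts at $v$. We write $E_{v,u}$ for the expectation over one step from $v$ to $w$ and over $y\sim W_w(\cdot\mid u)$. For agents, define recursively
$$h_v(u)=E_{v,u}[h_w(y)]\in B,\qquad \beta_v(u)=b_v(u)/\omega(v).$$
Under any policy, the expected sum of $\beta_v(u^v)$ along the path from $r$ is $\sum_vE\,b_v(u^v)$, and
$$J=\sum_vE\,b_v(u^v)+\sum_{w\text{ leaf}}\omega(w)\,E\langle\xi(x),h_w(y^w)\rangle.\tag{3}$$
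Under the reference policy, the labels $h_{w_t}(y^{w_t})$ form a martingale in $B$, also conditionally on $x$. The second sum in (3) then equals $E\langle\xi(x),h_r(y^r)\rangle$.

### B. Choice of the Scale

Let $Q(\rho)$ be the expected number of increments of this martingale whose norm exceeds $\rho$. Put $\eta=\delta^2/(400k)$ and $j_0=\lceil\log_2(1/\eta)\rceil$.

**Lemma 2.** There is an integer $j\in[j_0,j_0e^{2/\eta}]$ such that $\rho=2^{-j}$ satisfies $\rho^2\log(1/\rho)\,Q(\rho)\le\eta$.

*Proof.* The expected sum of the squared increments is at most 1. For $t>0$, the sum of $4^{-j}$ over those $j$ with $2^{-j}<t$ is at most $4t^2/3$. Hence $\sum_j4^{-j}Q(2^{-j})\le4/3$. The sum of $\eta/j$ over the stated range is at least 2. So $4^{-j}Q(2^{-j})\le\eta/j$ for some $j$ in that range. ∎

Fix this $\rho$ and set
$$n=\rho^{-k},\quad\tau=\rho^6,\quad M=\tau^{-4k},\quad\lambda=\frac{8\rho^2}{\delta},\quad\mu=2\lambda\log(nM)=\frac{\delta}{\eta}\rho^2\log\frac1\rho .$$
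A $4\rho$-separated subset of $B$ has at most $n$ points. Since $\rho\le\eta$, we have $\rho^2\le\mu\le\delta$ and
$$\mu Q(\rho)\le\delta,\qquad\lambda(1+\log n)\le\delta,\qquad8\rho\le\delta,\tag{4}$$
$$32\tau\le\delta\rho^2,\qquad\frac{4\tau}{\mu}\le\frac12,\qquad12\tau+\frac{44\tau}{\mu}\le\frac\mu2.\tag{5}$$

A step from $(v,u)$ to $(w,y)$ is a *jump* if $w$ is a leaf or $|h_w(y)-h_v(u)|>\rho$. Let $q_v(u)$ be the probability of a jump from $(v,u)$, and put
$$a_v(u)=\beta_v(u)+\mu q_v(u).$$
Under the reference policy, the expected number of jumps is at most $Q(\rho)+1$.

### C. Value Functions

We define functions $V_v$ on the ball $2B$ and $\varphi_v$ on $B$, working from the leaves to the root. At every vertex,
$$\varphi_v(z)=\max_{p\in2B}\,[V_v(p)-\langle p,z\rangle],\qquad g_v(p,z)=\langle p,z\rangle+\varphi_v(z).$$
Thus $g_v(p,z)\ge V_v(p)$. At a leaf let $V_v(p)=-|p|$, so that $\varphi_v=0$. At an agent let
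$$V_v(p)=\min_u\bigl\{a_v(u)+E_{v,u}\,g_w(p,h_w(y))\bigr\},\tag{6}$$
with one exception. If the right side of (6) exceeds 2 for all $p$, we set $V_v\equiv2$ and call $v$ *closed*. The other agents are *open*. Leaves and closed agents are *terminal*.

For open $v$, let $u_v(p)$ be a minimizer in (6). Then
$$V_v(p)\ge a_v(u_v(p))+E_v\,V_{w_1}(p).\tag{7}$$
By induction $V_v(p)\ge-|p|$. Each $V_v$ is 1-Lipschitz and is at most 2 somewhere. Consequently
$$-2\le V_v\le6,\qquad0\le\varphi_v\le8,\qquad\|\varphi_v-\varphi_{v'}\|\le\|V_v-V_{v'}\|,$$
where $\|\cdot\|$ is the supremum norm.

For every agent, $V_v$ is at most the right side of (6). This gives
$$\varphi_v(h_v(u))\le a_v(u)+E_{v,u}\,\varphi_w(h_w(y)).\tag{8}$$
In particular, for open $v$,
$$g_v\bigl(p,h_v(u_v(p))\bigr)=V_v(p)=\min_{z\in B}g_v(p,z).\tag{9}$$
Iterating (8) under the reference policy and using (4), we obtain
$$E\bigl[\langle\xi(x),h_r(y^r)\rangle+\varphi_r(h_r(y^r))\bigr]\le J_0+\mu(Q(\rho)+1)\le J_0+2\delta.\tag{10}$$

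For $\pi,z\in B$, define
$$f_v(\pi,z)=g_v(\pi,z)-\delta|z|^2\in[-2,9],\qquad F_v(\pi)=\min_{z\in B}f_v(\pi,z),$$
and let $z_v(\pi)$ be a minimizer. The quadratic term makes the chosen label stable under small changes of $V_v$, as the next lemma shows.

**Lemma 3.** Let $v$ be open, $\pi\in B$, $z=z_v(\pi)$ and $p=\pi-2\delta z$.

(a) For every open $v'$,
$$\delta\,|h_{v'}(u_{v'}(p))-z|^2\le2\|V_v-V_{v'}\|.$$

(b) Start the path at $v$, and let each open agent $w_t$ use $u_{w_t}(p)$. Let $\sigma\ge1$ be a stopping time for the path and its observations, no later than the first visit to a terminal vertex. Then
$$E_v\Bigl[\sum_{t<\sigma}a_{w_t}(u_{w_t}(p))+f_{w_\sigma}\bigl(\pi,h_{w_\sigma}(y^{w_\sigma})\bigr)\Bigr]\le F_v(\pi).$$

*Proof.* For every vertex $w$ and every $z'\in B$,
$$g_w(p,z')+\delta|z|^2=f_w(\pi,z')+\delta|z'-z|^2.\tag{11}$$
Take $w=v$ and minimize over $z'$. By (9), $V_v(p)+\delta|z|^2=F_v(\pi)$. It follows from (11) that
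$$\delta|z'-z|^2\le g_v(p,z')-V_v(p)\le g_{v'}(p,z')-V_{v'}(p)+2\|V_v-V_{v'}\|.$$
Taking $z'=h_{v'}(u_{v'}(p))$ and using (9) proves (a).

For (b), consider the process that equals $V_v(p)$ at time 0 and equals
$$\sum_{i<t}a_{w_i}(u_{w_i}(p))+g_{w_t}\bigl(p,h_{w_t}(y^{w_t})\bigr)$$
at time $t\ge1$. By (6) and $g_w\ge V_w$, it is a supermartingale up to the first terminal vertex. Optional stopping and (11) give the claim. ∎

### D. Decomposition into Blocks

A *block* is a connected set of open agents. Its *top* is the member nearest the root. Its *exits* are the children of members that are not themselves members. A *block decomposition* starts a block at the root, if the root is open, and starts a new block at every open exit. We write $e$ for the exit through which the path leaves a given block.

**Lemma 4.** There is a block decomposition in which the weights of the tops sum to at most $M$, and every block with more than one member satisfies
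$$\|V_v-V_{v'}\|\le16\tau,\qquad E_v\|V_e-V_v\|\le4\tau\tag{12}$$
for all members $v,v'$.

*Proof.* Stop the path at its first terminal vertex. Let $\Gamma$ be a $\tau$-net of $2B$ with at most $(5/\tau)^k$ points. For open $v$, put
$$\theta_v=\sum_{p\in\Gamma}\Bigl(E_v\bigl[(V_v(p)-V_{w_1}(p))^2\bigr]+E_v\bigl[V_v(p)-V_{w_1}(p)\bigr]\Bigr).$$
Both terms in each summand are nonnegative by (7).

For each $p$, the process $X_t=V_{w_t}(p)+2$ is a supermartingale in $[0,8]$. Its expected total decrease is at most 8. The identity
$$(X_t-X_{t+1})^2=X_{t+1}^2-X_t^2+2X_t(X_t-X_{t+1})$$
bounds its expected sum of squared increments by $64+128$. Hence the expected sum of $\theta_v$ along the path is at most $200|\Gamma|$.

Let $s$ be a top. If $\theta_s>\tau^2$, its block is $\{s\}$. Otherwise grow the block from $s$. A child $w$ of a member is included if it is open, if $\|V_w-V_s\|\le8\tau$, and if the sum of $\theta$ from $s$ to $w$ inclusive is at most $\tau^2$.

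The first inequality in (12) is immediate. For the second, start at a member $v$ and take the Doob decomposition of each $V_{w_t}(p)$, $p\in\Gamma$, up to the exit. The martingale parts have total variance at most $\tau^2$, and the drifts total at most $\tau^2$. Passing from $\Gamma$ to $2B$ adds at most $2\tau$. Therefore $E_v\|V_e-V_v\|\le\tau+\tau^2+2\tau\le4\tau$.

It remains to count blocks. In a block with $\theta_s\le\tau^2$, Markov's inequality gives $\|V_e-V_s\|\le8\tau$ with probability at least $1/2$. So whenever the path enters a block of either kind, with conditional probability at least $1/2$ one of the following occurs:

- the exit is terminal;
- the sum of $\theta$ from the top to the exit inclusive exceeds $\tau^2$.

The first event happens at most once on a path, and each vertex appears in at most two of these sums. The expected number of blocks entered is therefore at most
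$$2\bigl(1+400|\Gamma|/\tau^2\bigr)\le802\cdot5^k\tau^{-k-2}\le M.$$
This expected number is the sum of the weights of the tops. ∎

### E. Construction of the Quantized Policy

For a finite-valued random variable $K$, write $\pi_K=E[\xi(x)\mid K]$ and
$$\Phi_v(K)=E\bigl[F_v(\pi_K)+\delta|\pi_K|^2\bigr]+\lambda H(K).$$
The last two terms pay for the information lost when values of $K$ are merged.

**Lemma 5.** Let $K,K'$ be finite-valued, and let $Z$ take values in $B$. Suppose that $(K',Z)$ is independent of $x$ given $K$, and that $Z$ is within $4\rho$ of a function of $K'$. Then, for every vertex $v$,
$$\Phi_v(K')\le E\bigl[f_v(\pi_K,Z)+\delta|\pi_K|^2\bigr]+\lambda H(K)+\lambda H(K'\mid K).$$

*Proof.* We have $\pi_{K'}=E[\pi_K\mid K']$ and
$$F_v(\pi_{K'})\le f_v(\pi_K,Z)+\langle\pi_{K'}-\pi_K,Z\rangle.$$
Let $(\tilde K,\tilde\pi,\tilde Z)$ be a conditionally independent copy of $(K,\pi_K,Z)$ given $K'$. Since $|Z-\tilde Z|\le8\rho$,
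$$\begin{aligned}
E\langle\pi_{K'}-\pi_K,Z\rangle&=-\tfrac12E\langle\pi_K-\tilde\pi,Z-\tilde Z\rangle\le4\rho\,E|\pi_K-\tilde\pi|\\
&\le\tfrac\delta2E|\pi_K-\tilde\pi|^2+\lambda P(K\ne\tilde K)\\
&\le\delta E|\pi_K|^2-\delta E|\pi_{K'}|^2+\lambda H(K\mid K').
\end{aligned}$$
The last step uses (1). The lemma follows from $H(K')+H(K\mid K')=H(K)+H(K'\mid K)$. ∎

A *message at $v$* is a function of $y^v$ with at most $n$ values. Its joint law with $x$ is determined by the strategies of the agents above $v$.

**Proposition 1.** Let $s$ be the top of a block from Lemma 4. Fix the strategies above $s$ and a message $K$ at $s$. There are $n$-level strategies for the members, and messages $K_w$ at the open exits, such that
$$\sum_{v\text{ member}}E\,b_v(u^v)+\sum_{w\text{ exit}}\omega(w)T_w\le\omega(s)\Bigl(\Phi_s(K)+\frac\lambda M\Bigr),\tag{13}$$
where
$$T_w=\begin{cases}\Phi_w(K_w),&w\text{ open},\\ 1,&w\text{ closed},\\ E\langle\xi(x),h_w(y^w)\rangle-\delta,&w\text{ a leaf}.\end{cases}$$

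*Proof.* **Step 1: separating the labels.** We may assume that every value of $K$ has positive probability. If the points $z_s(\pi_K)$ of two values are within $4\rho$ of each other, merge those values. By Lemma 5 with $Z=z_s(\pi_K)$, this does not increase $\Phi_s$. After finitely many merges, the points are distinct and form a $4\rho$-separated set $A_s$.

Identify each value of $K$ with its point, and put $K_s=K$. We call these points *anchors*. To an anchor of the form $z=z_v(\pi)$ we attach the *slope* $\pi-2\delta z$.

**Step 2: the strategies.** Moving down the block, we construct $4\rho$-separated anchor sets $A_v\subset B$ and messages $K_v\in A_v$. Each member $v$ takes the action $u_v(p)$, where $p$ is the slope of $K_v$.

Let $w$ be a child of a member $v$. For each $y\in\mathsf Y^w$, define a *target* $t_w(y)$ as follows.

- If $w$ is an exit, or $h_w(y)$ is within $2\rho$ of $A_v$, let $t_w(y)=h_w(y)$.
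- Otherwise let $t_w(y)=z_w(\pi_{w,y})$. Here $\pi_{w,y}$ is the conditional mean of $\xi(x)$ given that $y^w=y$ and that the step into $w$ is the first jump on the way from $s$ to $w$. If this event is null, put $\pi_{w,y}=0$.

The definition involves only strategies already constructed. Starting from $A_v$, go through the targets and add each one that is more than $4\rho$ from all anchors present. Call the result $A_w$, and let $K_w$ be an anchor in $A_w$ nearest to $t_w(y^w)$. Then
$$|K_w-t_w(y^w)|\le4\rho.\tag{14}$$
If $w$ is a member, a new anchor can arise only in the second case, so it has a slope.

By Lemma 3(a), (12) and (5), every member satisfies $|h_v(u^v)-K_v|\le\rho$. In a one-member block this follows from Lemma 3(a) alone. If the step from $v$ to $w$ is not a jump, then $h_w(y^w)$ is within $2\rho$ of $K_v$. It is then its own target, and $K_v$ is the unique nearest anchor. Thus *the message changes only at jumps*.

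**Step 3: the cost up to the first jump.** Start the path at $s$. Let $\sigma$ be the time of the first jump or the exit time, whichever is earlier. Let $\kappa$ be the probability that a jump occurs by the exit time, and put $Z^\circ=t_{w_\sigma}(y^{w_\sigma})$.

Before time $\sigma$ the message equals $K$, and $E\sum_{t<\sigma}q_{w_t}(u^{w_t})=\kappa$. We claim that
$$E\Bigl[\sum_{t<\sigma}\beta_{w_t}(u^{w_t})+f_{w_\sigma}(\pi_K,Z^\circ)\Bigr]\le EF_s(\pi_K)-\mu\kappa.\tag{15}$$
With $h_{w_\sigma}(y^{w_\sigma})$ in place of $Z^\circ$, this is Lemma 3(b), applied given $K$. The two points can differ only on an event $\{w_\sigma=w,\ y^w=y\}$ that falls under the second case of Step 2. Such an event is independent of $x$ given $K$, so the conditional mean of $\pi_K$ on it is $\pi_{w,y}$. Since $f_w$ is affine in $\pi$ and $Z^\circ$ minimizes $f_w(\pi_{w,y},\cdot)$, the replacement cannot increase the expectation. This proves (15).

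**Step 4: the cost after the first jump.** Let $Z=Z^\circ$ if no further jump occurs by the exit time, and let $Z=h_e(y^e)$ otherwise. By (14), $|Z-K_e|\le4\rho$ in both cases. If $e$ is a leaf, the last step is a jump, so $Z=h_e(y^e)$.

Suppose that $w_\sigma$ is a member. This has probability at most $\kappa$, and it is possible only in a block satisfying (12). Starting from any member with any slope, (7) and (12) bound the expected sum of the costs $a_v(u^v)$ until the next jump or the exit by $4\tau$. Given the history up to $\sigma$, we therefore have the following bounds.

- Another jump occurs with probability at most $4\tau/\mu\le1/2$.
- Restarting after each jump, the expected remaining sum of the costs $\beta_v(u^v)$ in the block is at most $8\tau$.
- The expectation of $f_e(\pi_K,Z^\circ)-f_{w_\sigma}(\pi_K,Z^\circ)$ is at most $4\tau$, by (12).
- The expectation of $f_e(\pi_K,Z)-f_e(\pi_K,Z^\circ)$ is at most $11\cdot4\tau/\mu$.

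Adding the last three bounds to (15) and using (5), we get
$$\frac1{\omega(s)}\sum_{v\text{ member}}E\,b_v(u^v)+Ef_e(\pi_K,Z)\le EF_s(\pi_K)-\frac{\mu\kappa}2.\tag{16}$$

**Step 5: the exits.** Condition on $e=w$. This fixes the path and leaves the law of the state and the observations unchanged. Let $\kappa_w$ be the conditional probability that a jump occurs. We claim that
$$T_w\le E[f_w(\pi_K,Z)\mid e=w]+\delta E|\pi_K|^2+\lambda H(K)+\frac{\mu\kappa_w}2+\frac\lambda M.\tag{17}$$
The pair $(K_w,Z)$ is independent of $x$ given $K$, because $u^s$ is a function of $K$. There are three cases.

- If $w$ is open, (17) follows from Lemma 5 and (2), since $P(K_w\ne K)\le\kappa_w$ and $\lambda\log(nM)=\mu/2$.
- If $w$ is closed, then $\varphi_w(z)=2+2|z|$, so $f_w\ge2$.
- If $w$ is a leaf, then $Z=h_w(y^w)$ and $\varphi_w=0$. Hence $T_w=E\langle\pi_K,Z\rangle-\delta\le Ef_w(\pi_K,Z)$, with expectations taken given $e=w$.

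Average (17) with the weights $\omega(w)/\omega(s)$ and combine it with (16). The terms in $\kappa$ cancel, which gives (13). ∎

We can now prove the main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. Consider a team on a relay tree that satisfies Assumption 1, and let $\varepsilon\in(0,1]$. For every policy $\underline\gamma$ there is a policy with at most
$$n_0(k,\varepsilon)=\exp\bigl(\exp(Ck/\varepsilon^2)\bigr)$$
levels and cost at most $J(\underline\gamma)+\varepsilon D$. In particular, $J_n^*\le J^*+\varepsilon D$ for all $n\ge n_0(k,\varepsilon)$.

*Proof.* We may assume $J(\underline\gamma)<\infty$ and use the preceding normalizations. Let all descendants of closed agents use constant actions with $b_v=0$. The subtree of a closed agent $w$ then contributes at most $\omega(w)$ to (3). If the root is closed, the cost is at most 1. The left side of (10) is then at least 2, so the cost is at most $J_0+2\delta$.

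Suppose the root is open. Put $Z=h_r(y^r)$, and let $K$ be a nearest point to $Z$ in a maximal $4\rho$-separated subset of $B$. Then
$$E\langle\pi_K-\xi(x),Z\rangle=E\langle\pi_K-\xi(x),Z-K\rangle\le8\rho.$$
Since $F_r(\pi_K)\le f_r(\pi_K,Z)$, inequality (10) gives
$$\Phi_r(K)\le J_0+3\delta+8\rho+\lambda\log n.$$
Apply Proposition 1 to the blocks from the root downward and add the inequalities (13). The terms for open exits cancel. By (3), Lemma 4 and (4), the resulting $n$-level policy has cost at most
$$\Phi_r(K)+\lambda+\delta\le J_0+6\delta.$$

Including the loss in Lemma 1 and restoring the factor $2D$, the total loss in either case is at most $14\delta D=\varepsilon D$. Finally, $\log n\le kj_0e^{2/\eta}\le\exp(Ck/\varepsilon^2)$. ∎

## IV. Approximation of Teams on General Tree Networks

We now allow several informed agents and arbitrary edge directions.

**Assumption 2.** $\mathsf X$ has $k$ elements, and $\sum_v\sup|c_v|\le1$.

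**Proposition 2.** Let $G$ be a tree network with $m(G)\le m$, where $m\ge1$. Under Assumption 2, for $\varepsilon\in(0,1]$,
$$J_n^*\le J^*+\varepsilon\qquad\text{whenever}\qquad n\ge n_0\bigl(k,\varepsilon/(2m\sqrt k)\bigr).$$

*Proof.* Start from any policy. Call an agent *idle* if it has no informed ancestor. Once the parents of an idle agent use constant actions, its observation is only private randomness. Some constant action then does at least as well as its strategy. We may therefore make all idle agents constant, one after another, and remove them from the graph.

Call a remaining agent a *head* if it is informed or has at least two remaining parents. Every other agent is uninformed and has exactly one parent. Cutting the edges into the heads splits the agents into rooted trees, one for each head.

The remaining ancestors of any agent form a tree directed toward it, whose sources are informed. At most $m$ of these ancestors are informed, and at most $m-1$ have several parents. So every agent descends from fewer than $2m$ heads.

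Fix one of the rooted trees, $T$, and all strategies outside it. The observation of its head has a fixed joint law with $x$. The strategies in $T$ affect only the costs of descendants of the head.

Let $w\notin T$ be such a descendant, and let $v$ be the last member of $T$ on the unique path from the head to $w$. Among the ancestors of $w$, those of $v$ are joined to the others only through $v$. They include every member of $T$ that is an ancestor of $w$. Hence
$$E\,c_w(x,u^w)=E\,\tilde c_w(x,u^v),$$
where $|\tilde c_w|\le\sup|c_w|$ and $\tilde c_w$ does not depend on the strategies in $T$.

Thus $T$ faces a team problem on a relay tree. Let $D_T$ be the sum of $\sup|c_w|$ over the descendants of its head. If $D_T=0$, constant strategies lose nothing. Otherwise, as in Remark 1, Assumption 1 holds with $D=\sqrt kD_T$. By Theorem 1, the strategies in $T$ can be replaced by $n$-level strategies at a loss of at most $\varepsilon D_T/(2m)$. Do this for each $T$ in turn, and use $\sum_TD_T\le2m$. ∎

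The converse uses an observation whose information is spread evenly over many scales. Such examples come from the study of quantized hypothesis testing [13], [14].

**Proposition 3.** Let $G$ be any network with $m=m(G)\ge1$, and put $L=\lfloor\log_4m\rfloor$. If $1\le n\le L/288$, there is a finite team on $G$ that satisfies Assumption 2 with $k=2$ and has $J_n^*>J^*+1/4$.

*Proof.* Let $x$ be uniform on $\{-1,1\}$, and let $w$ have $m$ informed ancestors. Every agent sees its parents' actions exactly. Each of the $m$ informed ancestors also receives a signal $o\in\{0,\pm1,\dots,\pm L\}$, independently given $x$, with
$$P(o=\pm j\mid x)=\frac{\alpha_j}2(1\pm x2^{-j}),\qquad\alpha_j=\frac{4^{j+1}}{mL},\qquad1\le j\le L.$$
Since $\sum_j\alpha_j\le16/(3L)<1$, the remaining mass can be placed at 0. Agent $w$ guesses $x$ and pays 1 for an error. There are no other costs, and the other action sets are large enough to forward all signals.

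Let $P_\pm$ be the two laws of a signal. Then
$$\sum_o\sqrt{P_+(o)P_-(o)}\le1-\tfrac12\sum_j\alpha_j4^{-j}=1-2/m.$$
The Bhattacharyya bound gives $J^*\le e^{-2}/2<1/12$.

Let $S$ be a set of signals whose largest absolute value is $j\ge1$. Then
$$|P_+(S)-P_-(S)|\le\frac{8\cdot2^j}{mL},\qquad P_-(S)\ge\frac{4^j}{mL}.$$
As a cell of a partition, $S$ therefore contributes at most $64/(mL)$ to the $\chi^2$-divergence. So the relative entropy between the two laws of any $n$-valued function of a signal is at most $64n/(mL)$.

Under an $n$-level policy, reveal the actions in order. Given the earlier actions, each is either determined or an $n$-valued function of a fresh signal. By the chain rule, the relative entropy between the two laws of all actions is at most $64n/L\le2/9$. By Pinsker's inequality, their total variation distance is at most $1/3$. Hence $J_n^*\ge1/3$. ∎

Together, the two propositions give a characterization.

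**Theorem 2.** For a class $\mathcal G$ of tree networks, the following are equivalent.

(a) $\sup_{G\in\mathcal G}m(G)<\infty$.

(b) For every $k$ and $\varepsilon>0$ there is an $n$ such that $J_n^*\le J^*+\varepsilon$ for every team on a network in $\mathcal G$ that satisfies Assumption 2.

**Remark 2.** The absence of undirected cycles is needed. Let one informed agent observe $x$ and choose an action in $\{-1,1\}$. Let $m$ uninformed agents receive the signals of Proposition 3, with this action in place of $x$, and report to one final agent. This network has $m(G)=1$. The first agent's strategy is constant or equals $\pm x$, so the same estimates apply to the actions of the other agents. The number of levels required is again unbounded.

## V. The Gaussian Relay Channel Problem

In the Gaussian relay channel [5], [6], the state $x$ is a zero-mean Gaussian variable. The observations are $y^1=x+\nu^0$ and $y^{i+1}=u^i+\nu^i$, with independent Gaussian noises $\nu^i$. The cost is
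$$J=E\Bigl[(u^N-x)^2+\sum_{i=1}^{N-1}l_i(u^i)^2\Bigr],\qquad l_i\ge0.\tag{18}$$
It was shown in [5] that $J_n^*\to J^*$ for a fixed instance. We show that the convergence is uniform over instances, and that the Gaussian form of the channels plays no role.

**Theorem 3.** Let $x$ be real with $Ex^2<\infty$, and let $\varepsilon>0$. There is an $n$, depending only on $\varepsilon$ and the law of $x$, such that $J_n^*\le J^*+\varepsilon$ for every chain with cost (18) in which only Agent 1 is informed. The length, the weights and the channels are arbitrary. If $x$ is zero-mean Gaussian with variance $\sigma_x^2>0$, then $n$ depends only on $\varepsilon/\sigma_x^2$.

*Proof.* We may assume $\varepsilon\le1$. Choose $R\ge1$ such that
$$E(|x|-R)_+^2+4R\,E(|x|-R)_+\le\varepsilon/2,$$
and let $[\,\cdot\,]_R$ denote projection onto $[-R,R]$. Since
$$(x-[u]_R)^2\le(x-u)^2+(|x|-R)_+^2,$$
restricting $u^N$ to $[-R,R]$ costs at most $E(|x|-R)_+^2$.

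Under this restriction, replace the cross term $-2xu^N$ in (18) by $-2[x]_Ru^N$. The cost of every policy changes by at most $2R\,E(|x|-R)_+$. Apart from the constant $Ex^2$, the new cost satisfies Assumption 1 with
$$k=1,\qquad\xi(x)=[x]_R/R,\qquad\zeta_N(u)=-2Ru,\qquad D=2R^2,$$
and $\zeta_i=0$ for $i<N$. Apply Theorem 1 with accuracy $\varepsilon/(4R^2)$. The last assertion follows by dividing $x$ and $u^N$ by $\sigma_x$. ∎

## VI. Computation of Near-Optimal Policies

Dynamic programming over the conditional laws of $n$-valued actions takes time exponential in $kn$. A bound on $n$ that grows polynomially with $N$ therefore gives no efficient algorithm. A bound independent of $N$ does.

**Theorem 4.** Fix $k$, $m$ and $\varepsilon\in(0,1]$. Consider teams on tree networks with $m(G)\le m$ that satisfy Assumption 2, have finite alphabets, and are specified by rational tables. A policy of cost at most $J^*+\varepsilon$ can be computed in time polynomial in the input size.

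*Proof.* Take $n$ from Proposition 2 with accuracy $\varepsilon/2$. By its proof, it suffices to search over $n$-level policies in which idle agents are constant. Describe the strategy of any other agent by a list of $n$ actions and a map from $\mathsf Y^v$ to $\{1,\dots,n\}$. Put $S=\sum_v|\mathsf Y^v|$ and $\Delta=1/\lceil4S/\varepsilon\rceil$.

The parents of an agent have disjoint sets of ancestors, so their actions are independent given $x$. The $k\times n$ matrix of conditional probabilities of an agent's index given $x$ can therefore be computed from the lists and matrices of its parents. In this recursion, round the computed probability of each observation down to a multiple of $\Delta$ before summing over cells. Call the resulting matrix $R_v$. Idle agents need no rounding.

By induction, $R_v$ is entrywise at most the true matrix. The deficit in each row is at most $\Delta$ times the total number of observation symbols of the ancestors of $v$, and hence at most $\varepsilon/4$. The cost computed from the matrices $R_v$ is thus within $\varepsilon/4$ of $J$ for every policy considered.

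We minimize this rounded cost exactly. The *configuration* of a non-idle agent is its list together with $R_v$, and it has at most $|\mathsf U^v|^n(1+1/\Delta)^{kn}$ possible values. The configuration of an idle agent is its action. Given the configurations of the parents of $v$, the attainable matrices $R_v$ are found in polynomial time by going through $\mathsf Y^v$ and recording the attainable partial sums.

An agent has at most $m$ non-idle parents, and the number of joint actions of its idle parents is bounded by the size of the table $W_v$. So the constraint linking an agent to its parents has polynomial size. These constraints form a factor graph without cycles, and the rounded cost is a sum of functions of single configurations. The min-sum algorithm [17] finds a minimizer in polynomial time. Its true cost is at most $J^*+\varepsilon/2+2\cdot\varepsilon/4$. ∎

## VII. Conclusion

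For costs that are sums of single-agent terms, with a finite-dimensional and bounded dependence on the state, quantization losses need not accumulate along a relay tree. On general tree networks with a finite state space and bounded total cost, the only obstruction is an unbounded number of informed agents upstream of one agent.

The best dependence on $\varepsilon$ remains open. A single agent that performs vector quantization already needs order $\varepsilon^{-k/2}$ levels, while our upper bound is doubly exponential. The exponent in Theorem 4 is correspondingly too large for practical use. Costs that couple the actions of different agents, and a characterization for networks with undirected cycles, are also left open.
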